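\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\uH}{\underline H}

\begin{document}

\title{The spectral gap around the non-backtracking eigenvalue inside the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

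\begin{abstract}
Coste and Zhu proved that the non-backtracking operator of a stochastic block model $G(n,p,q)$ with mean degree $\alpha=\omega(\log n)$ has an isolated real eigenvalue near $r\approx\frac{p+q}{p-q}$. We study how far this eigenvalue is from the rest of the spectrum, for all $\alpha$ above a constant. It is always simple and within $n^{-c}$ of $r$. Its distance to the other eigenvalues is bounded below when $\alpha$ is at least of order $\log n$, and is asymptotic to $\pi|r|\log|r|/\log(\log n/\alpha)$ when $\alpha=o(\log n)$. The main tool is a sharp zero-free region for Bethe Hessians of finite trees with boundary weights.
\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a graph on a set $V$ of $n$ vertices. Its non-backtracking operator acts on oriented edges and has entries
\[B_{(i,j),(k,\ell)}=\mathbf 1_{j=k,\ i\neq\ell}.\]
For sparse stochastic block models, the large eigenvalues of $B$ are well understood. There are finitely many outliers, and the other eigenvalues lie in a disc whose radius is about the square root of the mean degree \cite{BLM,SM}. McKenzie \cite{McK} recently showed that this radius is sharp at bounded degree.

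Dall'Amico, Couillet and Tremblay \cite{DCT} noticed that the communities also produce an isolated real eigenvalue inside the disc. Coste and Zhu \cite{CZ} established the existence and the isolation of this `insider' when the mean degree grows faster than $\log n$. They compare $G$ with a regular graph, which requires every degree to be close to the mean. In a sparser graph, groups of vertices of low degree create further eigenvalues of bounded modulus. In this paper we find exactly how close these come to the insider.

\subsection*{Notations}
An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the order on Hermitian matrices. The submatrix of $M$ with rows in $X$ and columns in $Y$ is $M[X,Y]$, and $M[X]=M[X,X]$. Restrictions of vectors and induced subgraphs are written $f[X]$ and $G[X]$. The positive constants $c,C$ may change from line to line.

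\subsection{Setting: the SBM at bounded or growing degree}
Let $n$ be even, and let $\sigma\in\{\pm1\}^V$ divide $V$ into two blocks of size $n/2$. In $G=G(n,p,q)$ the edges are independent, with probability $p$ inside the blocks and $q$ between them. Put
\[\alpha=\frac{n(p+q)}2-p,\qquad \beta=\frac{n(p-q)}2-p,\qquad r=\frac\alpha\beta .\]
Every degree $d_v$ has mean $\alpha$. We assume that
\begin{equation}\label{A}\tag{A}
C_1\le\frac{|p-q|}{p+q}\le C_2,\qquad \alpha\ge\alpha_0,
\end{equation}
where $C_1,C_2\in(0,1)$ and $\alpha_0$ are constants. The first condition is the one used in \cite{CZ}. The second replaces their conditions $p,q=\omega(\log n)/n$ and $p,q\to0$. Fix any $\rho_0\in(1,1/C_2)$ and $\rho_1>1/C_1$, and let
\[\cI=\{x\in\mathbb R:\ \rho_0\le|x|\le\rho_1\}.\]
For large $n$, the point $r$ lies in $\cI$ and is bounded away from its endpoints.

\subsection{Main results}
Theorem 1.1 of \cite{CZ} gives, for $\alpha=\omega(\log n)$, a real eigenvalue $r+o(1)$ and shows that it is the only eigenvalue of bounded modulus other than $\pm1$. For an eigenvalue $\xi$ of $B$, let $\gap(\xi)$ be its distance to the rest of the spectrum.

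\begin{theorem}\label{thm:main}
There are $\alpha_0,c_0>0$, depending only on $C_1,C_2,\rho_0,\rho_1$, such that the following holds under \eqref{A}.
\begin{enumerate}
\item W.h.p.\ $B$ has exactly one eigenvalue $\xi$ in $\cI$. It is algebraically simple, and $|\xi-r|\le n^{-c_0}$.
\item If $\liminf\alpha/\log n>0$, there is $c>0$ such that $\gap(\xi)\ge c$ w.h.p.
\item If $\alpha=o(\log n)$, then w.h.p.
\[\gap(\xi)=(1+o(1))\,\frac{\pi|r|\log|r|}{\log(\log n/\alpha)}.\]
\end{enumerate}
\end{theorem}

So $\log n$ is the exact order of the degree at which the insider detaches by a constant. At bounded degree it remains isolated on the scale $1/\log\log n$.

Part (3) follows from a description of the spectrum along all of $\cI$. For $s>1$ and $\delta\in(0,1)$, set
\[h_s(x)=\frac{\pi|x|\log|x|}{\log s},\qquad
\Omega_\delta(s)=\{x+\ic y:\ x\in\cI,\ |y|\le(1-\delta)h_s(x)\}.\]

\begin{theorem}\label{thm:strip}
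Assume \eqref{A}, with $\alpha_0$ as in Theorem \ref{thm:main}, and suppose that $s=\log n/\alpha\to\infty$. Fix $\delta\in(0,1)$.
\begin{enumerate}
\item W.h.p.\ $\xi$ is the only eigenvalue of $B$ in $\Omega_\delta(s)$.
\item For every deterministic sequence $x_n\in\cI$, w.h.p.\ $B$ has an eigenvalue within distance $\delta h_s(x_n)$ of $x_n+\ic h_s(x_n)$.
\end{enumerate}
\end{theorem}

In particular, the confinement of the bulk near the circle of radius $\sqrt{\alpha-1}$, proved in \cite{CZ} for $\alpha=\omega(\log n)$, fails whenever $\alpha\to\infty$ and $\alpha=o(\log n)$.

The formula for $h_s$ can be read off from one subgraph. Connected sets of low-degree vertices have size up to about $s$. A vertex joined to the rest of $G$ by $N$ long paths of length $L$ produces an eigenvalue near $N^{1/(2L)}e^{\ic\pi/(2L)}$. Taking $N=x^{2L}\approx s$ gives $x+\ic h_s(x)$. We shall see that no other subgraph does asymptotically better.

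\begin{remark}
The constant $\alpha_0$ is large. Our proof does not cover mean degrees between the Kesten--Stigum threshold $\alpha=r^2$ and $\alpha_0$. We have not optimized $c_0$.
\end{remark}

\subsection{The insider and the Bethe Hessian}
Let $A$ and $D$ be the adjacency and degree matrices of $G$. The Bethe Hessian is
\[H(z)=H_G(z)=(z^2-1)I+D-zA .\]
If $G$ has $e(G)$ edges, the Ihara--Bass formula \cite{Bass} reads
\begin{equation}\label{IB}
\det(zI-B)=(z^2-1)^{e(G)-n}\det H(z).
\end{equation}
Clustering with $H(\pm\sqrt\alpha)$ was proposed in \cite{SKZ} and justified in \cite{SZ,DM1,DM2}. The method of \cite{DCT} uses $H(r)$ instead. Theorem \ref{thm:main} shows that $r$ is recovered, with polynomial accuracy, as the unique zero of $\det H$ in $\cI$.

Our proof borrows several ideas. The quadratic form identity on trees and the conductance recursion of Section \ref{sec:tree} appear, for real $z$, in \cite{McK}. Invariant regions for tree recursions and normal families are established ways to exclude and to produce zeros of graph polynomials \cite{Sokal,PR,BBGPR}. The use of Takagi's factorization in Corollary \ref{cor:tree} comes from the theory of structured singular values. The removal of irregular vertices follows Alon and Kahale \cite{AK}. The test vector of Section \ref{sec:location} is a form of the current-weighted estimator of Evans, Kenyon, Peres and Schulman \cite{EKPS}, and related vectors are used for $H(\pm\sqrt\alpha)$ in \cite{DM2}.

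\subsection*{Organization of the paper}
Section \ref{sec:tree} is deterministic and contains the zero-free region for trees. In Section \ref{sec:SBM} we describe the irregular part of the SBM and invert a rank-two modification of $H(z)$. Section \ref{sec:proof} proves the two theorems.

\section{The Bethe Hessian of a small subgraph}\label{sec:tree}

Here $1<\rho_0<\rho_1$ are arbitrary. We may therefore use the results of this section with a slightly larger set $\cI$ whenever a neighborhood of an endpoint is needed.

\subsection{Boundary weights}
Let $X\subset V$ and $T=G[X]$. Then $H(z)[X]=H_T(z)+b$, where $b$ is diagonal and $b_v$ counts the neighbors of $v$ outside $X$. For any graph $T$ and any diagonal $b\succeq0$, define
\[\Gamma(z)=b^{1/2}(H_T(z)+b)^{-1}b^{1/2}.\]
Suppose $Y$ is disjoint from $X$ and each vertex of $Y$ has at most $k$ neighbors in $X$. By Cauchy--Schwarz, $A[X,Y]=b^{1/2}Q$ with $\|Q\|^2\le k$. Hence
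\begin{equation}\label{boundary}
\|A[Y,X]\,H(z)[X]^{-1}A[X,Y]\|\le k\|\Gamma(z)\|.
\end{equation}

\begin{lemma}\label{lem:real}
Let $T$ be connected, with $t$ vertices and at most one cycle. Let $b\succeq 0$ be diagonal and $x\in\cI$. Then $H_T(x)\succeq(c/t)I$ and $0\preceq\Gamma(x)\preceq I$. If $|z-x|\le c/t^2$, then $\|\Gamma(z)\|\le2$ and $\|(H_T(z)+b)^{-1}\|\le Ct$.
\end{lemma}

\begin{proof}
If $T$ is a tree with root $o$, and $v^-$ denotes the parent of $v$, then
\[f^\top H_T(x)f=(x^2-1)f_o^2+\sum_{v\ne o}(xf_v-f_{v^-})^2.\]
If $T$ has a cycle, orient the cycle and direct the other edges towards it. Every vertex then has a parent, and $f^\top H_T(x)f=\sum_v(xf_v-f_{v^-})^2$. In both cases, the term of a vertex maximizing $|f_v|$ is at least $(\rho_0-1)^2\|f\|^2/t$. This proves the claims at $x$. With $Q=H_T(x)+b$, we have $H_T(z)+b=Q^{1/2}(I+Q')Q^{1/2}$, where $\|Q'\|\le Ct^2|z-x|\le1/2$. The claims at $z$ follow.
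\end{proof}

\subsection{A zero-free region for trees}

\begin{theorem}\label{thm:tree}
Let $\delta\in(0,1)$ and $\gamma=\delta/10$, and let $s$ be large enough in terms of $\delta,\rho_0,\rho_1$. Let $T$ be a tree with at most $s$ vertices. Let $b$ be a complex diagonal matrix whose nonzero entries satisfy $|\arg b_v|\le\gamma$. Then $H_T(z)+b$ is invertible for all $z\in\Omega_\delta(s)$.
\end{theorem}

\begin{proof}
Put $\lambda=z^2$. After complex conjugation if necessary, $\lambda=|\lambda|e^{-\ic\omega}$ with
\[0\le\omega\le(1-\delta)\pi\log|\lambda|/\log s\le\gamma.\]
Root $T$ at $o$, let $F(x)=x/(\lambda+x)$, and define from the leaves upwards
\[x_v=b_v+\sum_{w\text{ child of }v}F(x_w).\]
Gaussian elimination in this order has pivots $\lambda+x_v$ for $v\ne o$, and $\lambda-1+x_o$ at the root. We show that none of them vanishes.

\emph{A function contracted by $F$.} Let $\Sigma\subset\Sigma'$ be the closed convex sectors of arguments in $[-\gamma,\pi-4\gamma]$ and $[-\gamma,\pi-3\gamma]$, respectively. On $\Sigma'$ define
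\[\nu(y)=|y|\max\{1,e^{\kappa(\arg y-\gamma)}\},\qquad \kappa=\frac{(1+\delta)\log s}{\pi}.\]
A function $|y|g(\arg y)$ with $g''+g\ge0$ is convex. So $\nu$ is convex and homogeneous, hence subadditive. Our choice of $\gamma$ gives
\begin{equation}\label{tiny}
|y|\le s^{-1-\delta/2}\nu(y)\qquad\text{if }y\in\Sigma'\text{ and }\arg y\ge\pi-5\gamma .
\end{equation}
We claim that, with $\vartheta=\rho_0^{-2\delta^2}<1$,
\begin{equation}\label{contract}
F(x)\in\Sigma'\quad\text{and}\quad\nu(F(x))\le\vartheta\,\nu(x)\qquad\text{for }x\in\Sigma.
\end{equation}
Indeed, $y=x/\lambda$ lies in $\Sigma'$, and $\nu(y)\le|\lambda|^{-1}e^{\kappa\omega}\nu(x)\le\vartheta\nu(x)$. For $y\neq0$, the curve $y_\tau=y/(1+\tau y)$, $0\le\tau\le1$, joins $y$ to $F(x)$ and satisfies $(\log y_\tau)'=-y_\tau$. Its argument moves monotonically towards $0$. The derivative of $\log\nu(y_\tau)$ is $-\RE y_\tau$ when $\arg y_\tau<\gamma$, and $-\RE y_\tau-\kappa\IM y_\tau$ when $\arg y_\tau>\gamma$. Both are nonpositive once $\kappa\sin\gamma\ge1$. This proves \eqref{contract}.

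\emph{The induction.} Let $t_v$ be the number of descendants of $v$, including $v$, and let $K$ be a large constant independent of $s$. We prove that
\begin{equation}\label{induction}
F(x_v)=a_v+e_v,\qquad a_v\in\Sigma,\qquad\nu(a_v)\le Kt_v,\qquad|e_v|\le t_vs^{-1-\delta/4}.
\end{equation}
Assume this for the children $w$ of $v$. Then $x_v=x+e$, where $x=b_v+\sum_wa_w\in\Sigma$ and $|e|\le t_vs^{-1-\delta/4}\le s^{-\delta/4}$. The points $-\lambda$ and $1-\lambda$ have argument $\pi+O(1/\log s)$, so their distance to $\Sigma$ is bounded below. Thus the pivot at $v$ is nonzero, and $|F(x_v)-F(x)|\le C_\delta|e|$.

Next we check that
\begin{equation}\label{slack}
\nu(F(x))\le\vartheta Kt_v .
\end{equation}
If $|b_v|\le K$, this follows from subadditivity and \eqref{contract}. If $|b_v|>K$, then $|x|\ge K\sin3\gamma$, because $\Sigma$ has opening $\pi-3\gamma$. For large $K$ this gives $|F(x)-1|\le\sin\gamma$, so $\nu(F(x))\le2\le\vartheta K$.

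As $|F'(0)|\le\rho_0^{-2}$, there is a constant $\epsilon_0>0$ with $|F'(y)|\le1/\rho_0$ for $|y|\le2\epsilon_0$. Suppose first that $|x|\le\epsilon_0$. Then $|F(x_v)-F(x)|\le|e|/\rho_0$. If $F(x)\in\Sigma$, take $a_v=F(x)$. Otherwise take $a_v=0$, which is allowed because \eqref{tiny} and \eqref{slack} give
\[|F(x)|\le Kt_vs^{-1-\delta/2}\le(1-1/\rho_0)\,t_vs^{-1-\delta/4}.\]

Suppose now that $|x|>\epsilon_0$. We have $1/F(x)=1+\lambda/x$, where $\lambda/x$ is bounded and has argument in $[-\pi+3\gamma,\gamma]$. Hence $|F(x)|\ge c$ and $\arg F(x)\ge-\gamma+c_\delta$ for some $c_\delta>0$. By \eqref{tiny} and \eqref{slack}, also $\arg F(x)<\pi-5\gamma$. Since $F(x_v)=F(x)(1+O(s^{-\delta/4}))$, we obtain $F(x_v)\in\Sigma$ and
\[\nu(F(x_v))\le\vartheta Kt_v\exp\big(O(\kappa s^{-\delta/4})\big)\le Kt_v.\]
So \eqref{induction} holds with $e_v=0$.
\end{proof}

Because the weights may be complex, invertibility implies a norm bound that does not depend on the size of the tree.

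\begin{corollary}\label{cor:tree}
Let $\delta\in(0,1)$ and let $s$ be large enough. Let $T$ be a tree with $t\le s^{1+\delta/2}$ vertices, and let $b\succeq0$ be diagonal. For $z\in\Omega_\delta(s)$,
\[\|\Gamma(z)\|\le\frac1{\sin(\delta/20)},\qquad
\|(H_T(z)+b)^{-1}\|\le Ct^2(1+\|b\|)(1+\|\Gamma(z)\|),\]
where $C$ does not depend on $\delta$.
\end{corollary}

\begin{proof}
Since $\Omega_\delta(s)\subset\Omega_{\delta/2}(s^{1+\delta/2})$, Theorem \ref{thm:tree} applies with $\gamma=\delta/20$. Suppose that $\|\Gamma\|>1/\sin\gamma$. The matrix $\Gamma$ is complex symmetric, so Takagi's factorization gives $y\ne0$ with $\Gamma y=\|\Gamma\|\bar y$. Choose a diagonal unitary $\Theta$ with $\Theta\bar y=y$, and put $b'=b(I-\Theta/\|\Gamma\|)$. Then
\[\det(H_T+b')=\det(H_T+b)\det(I-\Theta\Gamma/\|\Gamma\|)=0.\]
The nonzero entries of $b'$ have argument in $[-\gamma,\gamma]$, which contradicts the theorem.

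Direct multiplication verifies the known formula $(H_T^{-1})_{uv}=z^{-\mathrm{dist}(u,v)}/(z^2-1)$; see \cite{BLP}. So $\|H_T^{-1}\|\le Ct$, and the second bound follows from
\[(H_T+b)^{-1}=H_T^{-1}-H_T^{-1}b^{1/2}(I-\Gamma)b^{1/2}H_T^{-1}.\qedhere\]
\end{proof}

\section{The stochastic block model without degree concentration}\label{sec:SBM}

By passing to subsequences, it suffices to treat three cases:
\[\text{(a) }\alpha=O(1);\qquad\text{(b) }\alpha\to\infty\text{ and }\alpha=o(\log n);\qquad\text{(c) }\log n/\alpha=O(1).\]
In cases (a) and (b), let $s=\log n/\alpha$ and fix any $\delta\in(0,1)$. In case (c), let $\delta=1/2$ and let $s$ be a constant, large in terms of the bound on $\log n/\alpha$. Write $\Omega=\Omega_\delta(s)$.

We first choose a small $\eta>0$ depending on $C_1,C_2,\rho_0,\rho_1$, then a large $\alpha_0$, and finally take $n$ large. The constants $c,C$ may depend on $\eta$, but not on $\alpha_0$ or $\delta$. The constant implicit in $O(\eta)$ does not depend on $\eta$ either. Note that $c\alpha/n\le p,q\le3\alpha/n$.

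\subsection{Clusters of irregular vertices}
Call $v$ \emph{irregular} if $|d_v-\alpha|>\eta\alpha$. Starting from the irregular vertices, add one at a time any vertex with at least two neighbors in the current set, until there is none. Let $\cC$ be the final set and $\cR=V\setminus\cC$. The components of $G[\cC]$ are the \emph{clusters}. Each vertex of $\cR$ has at most one neighbor in $\cC$. In particular, the outer boundaries $\partial T$ of distinct clusters $T$ are disjoint.

For $S\subset V$, put
\[Y(S)=\sum_{v\in S}|d_v-\alpha|,\qquad\vol(S)=\sum_{v\in S}(d_v+\alpha).\]
A nonempty set $S$ is a \emph{defect} if $G[S]$ is connected and $Y(S)\ge\eta\alpha|S|/4$. A defect satisfies $\vol(S)\le CY(S)$.

\begin{lemma}\label{lem:defects}
The following hold w.h.p.
\begin{enumerate}
\item Every defect has volume at most $C\log n$ and contains at most one cycle.
\item In cases (b) and (c), no defect contains a cycle. In case (a), a defect containing a cycle has volume at most $(\log s)^{1/3}$.
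\item For all $k\ge\alpha/2$, the defects of volume greater than $k$ have total volume at most $ne^{-ck}$.
\item Every cluster $T$ satisfies $Y(T)\ge\eta\alpha|T|/2$, and so is a defect.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for some $c_1>0$ and $j=0,1,2$,
\begin{equation}\label{moment}
\E\sum_S e^{c_1\vol(S)}\le n^{1-j},
\end{equation}
where $S$ ranges over the defects spanning at least $|S|-1+j$ edges. Choose a set $S$ of size $m$, a spanning tree on $S$, and $j$ further pairs in $S$. Summed over these choices, the probability that all chosen pairs are edges is at most
\[\binom nm m^{m-2+2j}(3\alpha/n)^{m-1+j}\le n^{1-j}(C\alpha)^{2m}.\]
For fixed signs, $\sum_{v\in S}\pm(d_v-\alpha)$ is a combination of independent centered edge indicators with coefficients in $[-2,2]$. The probabilities of these edges sum to at most $\alpha m$. With $t=\eta/64$, this gives $\E e^{tY(S)}\le2^me^{4t^2\alpha m}$. Forcing the chosen pairs to be edges changes $Y(S)$ by at most $4m$. If $S$ is a defect, then $e^{tY(S)/2}\le e^{tY(S)-8t^2\alpha m}$. So for small $c_1$, the left side of \eqref{moment} is at most
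\[n^{1-j}\sum_{m\ge1}(C\alpha)^{2m}e^{-4t^2\alpha m}\le n^{1-j}.\]
Markov's inequality now gives (1) and (2), since every defect has volume at least $\alpha$.

For an integer $k\geq1$, let $Z_k$ count the defects with volume in $[k,k+1)$. Then $\E Z_k\le ne^{-c_1k}$. With probability at least $1-Ce^{-c_1k_1/2}$, we have $Z_k\le ne^{-c_1k/2}$ for all $k\ge k_1$. The same bound holds w.h.p.\ for each fixed $k$. Indeed, $Z_k=0$ eventually if $\alpha\to\infty$. In case (a), changing one edge changes $Z_k$ by an amount bounded in terms of $k$, so $\operatorname{Var}Z_k=O(n)$ by the Efron--Stein inequality. Letting $k_1\to\infty$ and summing over $k$ proves (3).

For (4), whenever a vertex is added in the construction of $\cC$, mark two edges joining it to the current set. We claim that at all times, each component of the current set with its marked edges has at most as many added vertices as irregular ones. Consider a newly formed component, with $a$ added and $i\ge1$ irregular vertices. By induction $a\le i+1$, so it is a defect. It has $2a$ marked edges, so (1) gives $2a\le a+i$. This proves the claim, and every cluster is a union of such components.
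\end{proof}

We work on this event from now on. An irregular vertex is a defect, so the maximal degree satisfies $d_{\max}\le C(\alpha+\log n)$. Also $|\cC|\le ne^{-c\alpha}\le\eta n/10$.

Let $k_0=(\log s)^3$ in case (a), and $k_0=\alpha+C\log n$ otherwise. A cluster is \emph{small} if its volume is at most $k_0$, and \emph{large} if not. Large clusters occur only in case (a). For a cluster $T$, define
\[K_T(z)=A[\cR,T]\,H(z)[T]^{-1}A[T,\cR].\]
This matrix is supported on $\partial T\times\partial T$. By \eqref{boundary} and Lemma \ref{lem:real}, $\|K_T(x)\|\le1$ for $x\in\cI$.

\begin{lemma}\label{lem:small}
For every small cluster $T$ and every $z\in\Omega$, we have $\|K_T(z)\|\le\sqrt\alpha$ and $\|H(z)[T]^{-1}\|\le\vol(T)^4$.
\end{lemma}

\begin{proof}
If $T$ has a cycle, use Lemma \ref{lem:defects}(2), Lemma \ref{lem:real} and \eqref{boundary}. If $T$ is a tree, then by \eqref{boundary} and Corollary \ref{cor:tree} it suffices to prove $\|\Gamma(z)\|\le\sqrt\alpha$. In cases (b) and (c), this follows from the corollary, since $|T|\le C\log n/\alpha$ and $\alpha\to\infty$. In case (a), the corollary bounds $\Gamma$ by an absolute constant on $\Omega_{1/2}(k_0)$, whose width is of order $1/\log\log s$. Cauchy's estimate gives $\|\Gamma(z)-\Gamma(\RE z)\|=o(1)$ on $\Omega$. Hence $\|\Gamma(z)\|\le2$.
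\end{proof}

\subsection{The neighborhood of the large clusters}
For a large cluster, our bound on $K_T$ depends on $\delta$ and may exceed $\alpha$. We deal with this by surrounding the large clusters with a buffer. Let $\cL$ be their union. The \emph{level} of a vertex $v$ is the least number of vertices of $\cR$ on a path from $v$ to $\cL$, endpoints included. In case (a), let $\cN$ be the set of vertices of level at most $R=\lfloor\log\log s\rfloor$. In the other cases, let $\cN=\varnothing$. A cluster that meets $\cN$, or is adjacent to it, is contained in $\cN$.

\begin{lemma}\label{lem:buffer}
In case (a), $|\cN|=o(n)$, and $G[\cN]$ is a forest whose components have at most $s^{1+o(1)}$ vertices.
\end{lemma}

\begin{proof}
Take a component of $G[\cN]$ containing $m\ge1$ large clusters, of total volume $v_0$. Extend spanning trees of these clusters to a shortest-path forest, in which each vertex reaches $\cL$ along a path realizing its level. Add $m-1$ edges to obtain a spanning tree of the component. If the component has a cycle, add one more edge.

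Let $S$ consist of the $m$ large clusters, the forest paths from the endpoints of the added edges to $\cL$, and all clusters met by these paths. Then $S$ is connected, and it contains a cycle if the component does. It is a union of clusters and of at most $2Rm$ vertices of $\cR$. By Lemma \ref{lem:defects}(4), every cluster satisfies $Y(T)-\eta\alpha|T|/4\ge Y(T)/2\ge c\vol(T)$. Hence
\[Y(S)-\eta\alpha|S|/4\ge m(ck_0-\alpha R)>0.\]
So $S$ is a defect of volume greater than $k_0$. It follows that $S$ has no cycle and that $v_0\le C\log n=O(s)$.

The component has at most $v_0$ vertices of $\cR$ at level $1$. Each vertex of $\cR$ has at most $2\alpha$ neighbors and touches at most one cluster. So the number of vertices of $\cR$ grows by a factor at most $2\alpha+k_0$ from one level to the next. Counting the small clusters as well, the component has at most $v_0(2\alpha+k_0)^{R+2}=v_0s^{o(1)}$ vertices. By Lemma \ref{lem:defects}(3), $|\cN|\le ne^{-ck_0}s^{o(1)}=o(n)$.
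\end{proof}

\subsection{Inverse of the centered matrix $\uH$}
Let $\cR'=\cR\setminus\cN$. Let $U$ be the $n\times2$ matrix with columns $\mathbf1/\sqrt n$ and $\sigma/\sqrt n$, with the rows outside $\cR'$ replaced by zero. Then $\|U\|\le1$ and $U^\top U=I+O(\eta)$. Put
\[\Lambda=\diag(\alpha,\beta),\qquad\uH(z)=H(z)+zU\Lambda U^\top.\]

We use the following result of Le, Levina and Vershynin \cite[Theorems 1.1 and 2.1]{LLV}. \emph{In a graph with independent edges of probabilities at most $d/n$, delete all edges at vertices of degree greater than $2d$. The resulting adjacency matrix $A'$ satisfies $\|A'-\E A\|\le C\sqrt d$ w.h.p.} Take $d=n\max(p,q)\in[\alpha,3\alpha]$, so that $A'[\cR]=A[\cR]$. The matrix $\E A$ is within distance $1$ of $(\alpha\mathbf1\mathbf1^\top+\beta\sigma\sigma^\top)/n$, and $\alpha\sqrt{|\cN|/n}=o(1)$. Therefore, w.h.p.,
\begin{equation}\label{LLV}
\|(A-U\Lambda U^\top)[\cR]\|\le C\sqrt\alpha .
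\end{equation}
The rest of this section is deterministic, given \eqref{LLV} and Lemma \ref{lem:defects}.

Define matrices $E_k(z)$ on $\cR$ by
\[\alpha(I-E_k(z))=\uH(z)[\cR]-z^2\sum_{T:\ \vol(T)\le k}K_T(z).\]
For $k=\infty$ this is the Schur complement on $\cR$ of $\uH$, and for $k=k_0$ it is that of $\uH[V\setminus\cL]$. The $K_T$ have disjoint supports. So \eqref{LLV} and our bounds on $K_T$ give
\begin{equation}\label{Ek}
\|E_k(z)\|\le\eta+C\alpha^{-1/2}\le2\eta
\qquad\text{if }z\in\Omega,\ k\le k_0,\quad\text{or if }z\in\cI,\ k\le\infty .
\end{equation}

\begin{proposition}\label{prop:inverse}
For $z\in\Omega$, the matrix $\uH(z)$ is invertible and $\|\uH(z)^{-1}\|\le(\log n)^C/\alpha$. For $x\in\cI$, the matrix $\uH(x)$ is positive definite and $\|\uH(x)^{-1}[\cR]\|\le2/\alpha$.
\end{proposition}

\begin{proof}
The statement for real $x$ follows from Lemma \ref{lem:real} and \eqref{Ek}. In cases (b) and (c), the first statement follows from \eqref{Ek}, Lemma \ref{lem:small} and block inversion. Here we use that $\alpha$ and $\|A\|$ are at most $C\log n$ if there is any cluster.

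Consider case (a). Let $\mathsf S(z)$ and $\mathsf S_0(z)$ be the Schur complements on $\cR'$ of $\uH(z)$ and $\uH(z)[V\setminus\cL]$. By Lemma \ref{lem:buffer}, the components of the eliminated sets are small clusters and trees with at most $s^{1+o(1)}$ vertices. Apply Corollary \ref{cor:tree} and Lemma \ref{lem:small} with $\delta/3$ in place of $\delta$. On $\Omega_{\delta/3}(s)$, the eliminated blocks have inverses of norm at most $s^C$. By \eqref{boundary}, $\mathsf S-\mathsf S_0$ is holomorphic there, with norm at most $C_\delta\alpha=O(1)$.

On the real axis this difference is small. For $x\in\cI$, with $E=E_\infty(x)$ and $\cN'=\cN\cap\cR$, eliminating the clusters first gives
\[\alpha^{-1}\mathsf S(x)=(I-E)[\cR']-\sum_{j\ge0}E[\cR',\cN']\,E[\cN']^j\,E[\cN',\cR'].\]
The same formula with $E=E_{k_0}(x)$ gives $\mathsf S_0(x)$. Since $U$ vanishes on $\cN$, a nonzero entry of either matrix with an index in $\cN'$ joins levels that differ by at most one. The two matrices differ only in entries with both indices at level $1$, while $\cR'$ has levels greater than $R$. So the two expansions agree except for terms with $j\ge R$. By \eqref{Ek}, $\|\mathsf S(x)-\mathsf S_0(x)\|\le C\alpha(2\eta)^R=o(1)$.

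Now take any $x_n\in\cI$ and unit vectors $u_n,v_n$. The functions
\[\zeta\mapsto u_n^*\,(\mathsf S-\mathsf S_0)\big(x_n+\zeta h_s(x_n)\big)\,v_n\]
are holomorphic and uniformly bounded on $|\zeta|<1-\delta/2$, and they tend to zero on a real segment. By Vitali's theorem they tend to zero uniformly on $|\zeta|\le1-\delta$. Thus $\sup_\Omega\|\mathsf S-\mathsf S_0\|=o(1)$.

Finally, $\mathsf S_0^{-1}=\alpha^{-1}(I-E_{k_0})^{-1}[\cR']$ has norm at most $2/\alpha$ on $\Omega$. So $\|\mathsf S^{-1}\|\le3/\alpha$, and block inversion completes the proof.
\end{proof}

\subsection{Delocalization}
The matrix $\uH^{-1}$ can be large on the clusters. The next result shows that this has little effect on the columns of $U$.

\begin{proposition}\label{prop:deloc}
For $z\in\Omega$, the matrix $\Psi(z)=\alpha\uH(z)^{-1}U$ satisfies $\|\Psi(z)-U\|=O(\eta)$. In cases (a) and (b), all its entries have modulus at most $(\log n)^{-10}$.
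\end{proposition}

\begin{proof}
Let $u$ be a column of $U$. For $\alpha/2\le k\le k_0$, put $\varphi_k=(I-E_k)^{-1}u[\cR]$, and let $\varphi=\varphi_{k_0}$. By \eqref{Ek}, $\|\varphi-u[\cR]\|=O(\eta)$.

The absolute row sums of $E_k$ are at most $C+C\sqrt k\le k$, because each $K_T$ in its definition is supported on at most $k$ vertices. Let $X\subset\cR$ with $|X|\le tn$, where $0<t\le 1$. Split the Neumann series at $J=\lfloor\log(1/t)/(4\log k)\rfloor$ to get
\begin{equation}\label{mass}
\|\varphi_k[X]\|\le\sum_{j<J}k^j\sqrt t+\sum_{j\ge J}(2\eta)^j\le Ct^{1/(4\log k)}.
\end{equation}
Let $X_k$ be the union of the sets $\partial T$ over clusters of volume greater than $k$. Then $|X_k|\le ne^{-ck}$. We have $\varphi-\varphi_k=(I-E_{k_0})^{-1}(E_{k_0}-E_k)\varphi_k$, and $E_{k_0}-E_k$ is supported on $X_k\times X_k$. Hence
\begin{equation}\label{tail}
\|\varphi[X_k]\|\le C\|\varphi_k[X_k]\|\le Ce^{-ck/\log k}.
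\end{equation}

Extend $\varphi$ to a vector $\psi$ on $V$, by $\psi[T]=zH[T]^{-1}A[T,\cR]\varphi$ on small clusters and by zero on $\cL$. Lemma \ref{lem:small} gives $\|\psi[T]\|\le C\vol(T)^5\|\varphi[\partial T]\|$. Grouping the clusters by volume,
\[\|\psi[\cC]\|^2\le C\sum_{k\ge\alpha/2}k^{10}e^{-ck/\log k}\le\eta^2.\]
The vector $\uH\psi-\alpha u$ vanishes outside $\cL$, and equals $-zA[\cL,\cR]\varphi$ on $\cL$. If $\cL\neq\varnothing$, we are in case (a). Then Proposition \ref{prop:inverse} and \eqref{tail} give
\[\|\psi-\alpha\uH^{-1}u\|\le(\log n)^Ce^{-ck_0/\log k_0},\]
which is smaller than any negative power of $\log n$. This proves the first claim. In cases (a) and (b), $k_0\le C\log n$. So \eqref{mass} with $t=1/n$ gives $\|\psi\|_\infty\le(\log n)^Ce^{-c\log n/\log\log n}$, and the second claim follows.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:strip}}\label{sec:proof}

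\subsection{Uniqueness and isolation of the insider}\label{sec:unique}
For $z\in\Omega$, define the symmetric $2\times2$ matrix
\[M(z)=\diag(1,r)-zU^\top\Psi(z)=\diag(1-z,\,r-z)+O(\eta).\]
The determinant lemma and the Woodbury formula give
\begin{equation}\label{woodbury}
\det H=r^{-1}\det\uH\,\det M,\qquad H^{-1}=\uH^{-1}+\frac z\alpha\Psi M^{-1}\Psi^\top .
\end{equation}
By \eqref{IB}, the eigenvalues of $B$ in $\Omega$ are therefore the zeros of $\det M$, with the same multiplicities. From $z\uH(z')-z'\uH(z)=(z-z')(D-(1+zz')I)$ we obtain
\begin{equation}\label{difference}
M(z)-M(z')=-\frac{z-z'}\alpha\,\Psi(z')^\top\big(D-(1+zz')I\big)\Psi(z).
\end{equation}
The degrees on $\cR$ are at least $(1-\eta)\alpha$, so Proposition \ref{prop:deloc} implies
\[\Psi(z)^*\big(D-(1+|z|^2)I\big)\Psi(z)\succeq\big((1-O(\eta))\alpha-C\big)I\succeq\frac\alpha2I.\]
Take $z'=\bar z$ in \eqref{difference}. If $z$ is not real, the imaginary part of $M(z)$ is definite, so $M(z)$ is invertible. Letting $z'\to z=x\in\cI$ gives $M'(x)\preceq-I/2$.

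Thus on each of the two intervals of $\cI$, both ordered eigenvalues of $M(x)$ decrease at rate at least $1/2$. At the endpoints they are bounded away from zero and have the same signs as those of $\diag(1-x,r-x)$. So exactly one sign change occurs, at a point $\xi\in\cI$. It is a simple zero of $\det M$, and
\begin{equation}\label{Minverse}
\|M(x)^{-1}\|\le C/|x-\xi|\qquad(x\in\cI\setminus\{\xi\}).
\end{equation}
We have proved that $\xi$ is simple and is the only eigenvalue in $\Omega$. In particular, Theorem \ref{thm:strip}(1) holds.

\subsection{Location of the insider}\label{sec:location}

\begin{lemma}\label{lem:test}
W.h.p.\ there is $g\ne0$ such that $\|H(r)g\|\le\alpha n^{-c}\|g\|$.
\end{lemma}

\begin{proof}
If $\alpha\ge n^{1/100}$, take $g=\sigma$. Each $\sigma_v(H(r)\sigma)_v$ has mean $r^2-1$ and variance at most $C\alpha$, and Markov's inequality gives the claim.

Otherwise let $\ell=\lfloor\log n/(50\log\alpha)\rfloor$, so that $n^{1/100}\le\alpha^\ell\le n^{1/50}$. Put $\lambda=r^2$. On oriented edges, define $a^0_{v\to w}=1$, $m^0_{v\to w}=r\sigma_v$, and
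\[a^{j+1}_{v\to w}=\frac{\bar a^j_{v\to w}}{\lambda+\bar a^j_{v\to w}},\qquad
m^{j+1}_{v\to w}=\frac{r\,\bar m^j_{v\to w}}{\lambda+\bar a^j_{v\to w}},\qquad
g_v=\frac{\bar m^\ell_v}{\lambda-1+\bar a^\ell_v}.\]
Here $\bar a^j_v=\sum_{u\sim v}a^j_{u\to v}$, the sum $\bar a^j_{v\to w}$ omits the term $u=w$, and likewise for $m$. By induction, $0\le a^{j+1}\le a^j\le1$ and $|m^j|\le|r|^{j+1}a^j$. In particular $\|g\|_\infty\le|r|^{\ell+1}$.

\emph{The residual.} Put $e_{w\to v}=(1-a^\ell_{w\to v})g_v+m^\ell_{w\to v}-rg_w$. The definition of $g_v$ gives
\[(H(r)g)_v=\sum_{w\sim v}e_{w\to v},\qquad
(\lambda+\bar a^\ell_{v\to w})g_v-\bar m^\ell_{v\to w}=e_{w\to v}+rg_w.\]
Multiply the second identity by $r/(\lambda+\bar a^\ell_{v\to w})=(1-a^{\ell+1}_{v\to w})/r$ and rearrange:
\begin{equation}\label{residual}
e_{v\to w}+\frac{1-a^{\ell+1}_{v\to w}}r\,e_{w\to v}=(a^{\ell+1}-a^\ell)_{v\to w}\,g_w+(m^\ell-m^{\ell+1})_{v\to w}.
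\end{equation}
Since $|r|\ge\rho_0>1$, $|e_{w\to v}|$ is at most $C$ times the larger modulus of the right side over the two orientations of the edge.

\emph{Estimates on the tree.} Consider the Galton--Watson tree with root $o$ and Poisson$(\alpha)$ offspring, in which each child independently keeps its parent's label with probability $(1+1/r)/2$. Given the unlabeled tree and $\sigma_w$, we have
\begin{equation}\label{cov}
\E\,m^j_{v\to w}=\sigma_wa^j_{v\to w},\qquad
\operatorname{Cov}(m^j_{v\to w},m^k_{v\to w})=(\lambda-1)a^k_{v\to w}\quad(j\le k).
\end{equation}
The first identity follows by induction. For $j=0$, the second follows from $\E[r\sigma_vm^k_{v\to w}]=\lambda a^k_{v\to w}$. Its induction step is the computation
\[\frac{\lambda\big(\bar a^j\bar a^k+(\lambda-1)\bar a^k\big)-\bar a^j\bar a^k}{(\lambda+\bar a^j)(\lambda+\bar a^k)}=(\lambda-1)a^{k+1}.\]
Now average over the tree as well. By \eqref{cov}, $\E(m^\ell-m^{\ell+1})^2\le\lambda\,\E(a^\ell-a^{\ell+1})$.

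By induction, $\mathbb P(a^j\ge1/2)\ge1/2$ and $2\bar a^j$ dominates a Poisson$(\alpha/2)$ variable. The Mecke formula for Poisson sums gives
\[\E(a^{j+1}-a^{j+2})\le\alpha\,\E(a^j-a^{j+1})\;\E\frac\lambda{(\lambda+\bar a^{j+1})^2}\le\frac C\alpha\,\E(a^j-a^{j+1}).\]
By the same formula, in a sum over edges at $o$, the two sides of the edge may be treated as independent Galton--Watson trees. From \eqref{residual} and \eqref{cov} we conclude that
\begin{equation}\label{treebounds}
\E\sum_{w\sim o}e_{w\to o}^2\le C\alpha\,r^{2\ell}(C/\alpha)^\ell,\qquad
\E(g_o-\sigma_o)^2=\E\frac{\lambda-1}{\lambda-1+\bar a^\ell_o}\le\frac C\alpha .
\end{equation}

\emph{Return to the graph.} Explore the labeled balls of radius $\ell+2$ around two given vertices. Their expected size is $O(n^{1/25})$, so they have fewer than $n^{1/4}$ vertices except with probability $O(n^{-1/5})$. Until that size is reached, each step differs from the branching process by $O(\alpha n^{-3/4})$ in total variation. So the balls can be coupled with independent trees, with failure probability $O(n^{-1/5})$.

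By \eqref{treebounds} and Chebyshev's inequality, w.h.p.\ at least half of the vertices have $|g_v|\ge1/2$. With $d_*=\alpha(\log n)^2$, we also have
\[\E\big[(H(r)g)_v^2\,\mathbf1_{d_v\le d_*}\big]\le Cd_*^2\,r^{2\ell}\big((C/\alpha)^\ell+n^{-1/5}\big)\le\alpha^2n^{-c},\]
provided that $\alpha_0$ is large. Since $d_{\max}\le d_*$ w.h.p., Markov's inequality completes the proof.
\end{proof}

If $\xi\neq r$, then Lemma \ref{lem:test}, Proposition \ref{prop:inverse}, \eqref{woodbury} and \eqref{Minverse} give
\[n^c\le\alpha\|H(r)^{-1}\|\le(\log n)^C+C/|r-\xi|.\]
This proves Theorem \ref{thm:main}(1). In case (c), $\Omega$ contains a disc of constant radius around $\xi$, which proves Theorem \ref{thm:main}(2).

\subsection{Existence of nearby eigenvalues}
We now prove Theorem \ref{thm:strip}(2). We have no resolvent bound outside $\Omega$, so an approximate eigenvector would not yield an eigenvalue. Instead we plant many variants of one tree and show that all but five of them produce an eigenvalue. We use the preceding results with a slightly larger set $\cI$, and we increase $\alpha_0$ by one so that they survive the deletion of a few vertices.

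Fix a small $\epsilon>0$. Write $x=x_n$, and assume along a subsequence that $x\to x_*$. Put
\[L=\Big\lfloor\frac{(1-\epsilon)\log s}{2\log|x|}\Big\rfloor,\qquad N=\lceil x^{2L}\rceil,\qquad z(\zeta)=xe^{\zeta/(2L)}.\]
Let $\cD$ be the open $\epsilon$-neighborhood of the segment from $\zeta_0$ to $\ic\pi$. Along a further subsequence, we can choose $\zeta_0\in\{1,-1\}$ so that $|z(\zeta)-r|\ge c/L$ on $\cD$.

\begin{proposition}\label{prop:zero}
W.h.p.\ $\det H$ has a zero in $z(\cD)$.
\end{proposition}

Fix $J$. For $2\le j\le J$, build a tree $T_j$ as follows. A center is joined to $N+1$ \emph{feet} by disjoint paths, the \emph{legs}. One leg has length $j$ and the others have length $L$. Each foot has $L^2$ further neighbors, its \emph{toes}. Finally, attach at most $J$ leaves to the center, so that the number of vertices other than toes is even and independent of $j$.

Place the toes on a fixed set $W$ in the first block. Place the other vertices on a fixed set $X$, disjoint from $W$, with half of its elements in each block. Let $G_j$ be obtained from $G$ by deleting all edges meeting $X$ and inserting $T_j$. The assignment of toes to feet is the same for all $j$.

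\begin{lemma}\label{lem:plant}
If a graph property $\mathcal A$ is invariant under isomorphism, then $\mathbb P(G_j\in\mathcal A)=\mathbb P(G\in\mathcal A)+o(1)$.
\end{lemma}

\begin{proof}
Let $k=|X\cup W|\le s^{1-\epsilon/2}$. Both $\alpha k$ and $k\log\log n$ are $o(\log n)$. A \emph{copy} is a block-preserving injection $\iota:X\cup W\to V$ such that the edges meeting $\iota(X)$ are exactly those of $\iota(T_j)$. Let $Z=Z(G)$ count the copies. Then
\[\E Z\ge(n/3)^k(c/n)^{k-1}e^{-4\alpha k}=n^{1-o(1)}.\]
The graph $G_j$ has the law of $G$ conditioned on the inclusion being a copy. By symmetry,
\[\mathbb P(G_j\in\mathcal A)=\E[Z\mathbf1_{G\in\mathcal A}]/\E Z,\qquad\E Z^2=\E Z\cdot\E Z(G_j).\]
A copy in $G_j$ that is not a copy in $G$ contains an endpoint of a modified edge. There are at most $k(d_{\max}+1)$ such vertices, and each lies in at most $k(d_{\max}+k)^{k-1}$ copies. Chernoff's bound gives $\E(d_{\max}+k)^k\le(C\log n)^k=n^{o(1)}$. Hence $\operatorname{Var}Z\le n^{o(1)}\E Z$, and $Z/\E Z\to1$ in $L^2$.
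\end{proof}

Removing a leaf divides the determinant of the Bethe Hessian by $z^2$. So we may discard the leaves attached to the center. Let $F_j(z)=\det H_{G_j}(z)$ after this removal.

\begin{lemma}\label{lem:det}
There are functions $P_0,P_1,P_2$, holomorphic on $|z|>1$ and independent of $j$, such that
\begin{equation}\label{three}
F_j(z)=P_2(z)z^{2j}+P_1(z)z^j+P_0(z).
\end{equation}
Moreover, on events of probability tending to $1$, uniformly for real $\zeta\in\cD$ and $2\le i,j\le J$,
\begin{equation}\label{ratio}
\frac{F_j(z(\zeta))}{F_i(z(\zeta))}\longrightarrow\frac{x_*^{2j}(e^\zeta+1)-1}{x_*^{2i}(e^\zeta+1)-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=z^2$ and $\Delta_j=(\lambda^j-1)/(\lambda-1)$. The inner vertices of a leg of length $j$ give a tridiagonal block with determinant $\Delta_j$. The corner entries of its inverse are $\Delta_{j-1}/\Delta_j$ and $z^{j-2}/\Delta_j$. Eliminating this block expresses $F_j$ as a linear combination of
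\[\Delta_j,\qquad\Delta_{j-1},\qquad z^{j-2},\qquad(\Delta_{j-1}^2-z^{2j-4})/\Delta_j=\Delta_{j-2},\]
with polynomial coefficients independent of $j$. This proves \eqref{three}.

Let now $z=z(\zeta)$ with $\zeta\in\cD$ real. The graph $G'=G[V\setminus X]$ is a balanced SBM with mean degree $\alpha-o(1)$, so our previous results apply to it. In this paragraph, $\cC$, $\cR$ and $\uH$ refer to $G'$. Its insider is at distance at least $c/L$ from $z$. By \eqref{woodbury}, \eqref{Minverse} and the entrywise bound of Proposition \ref{prop:deloc},
\[\|H_{G'}(z)^{-1}[W]-Q\|=o(1),\qquad\text{where }Q=\uH(z)^{-1}[W]\succeq0.\]
Let $I_W$ be the coordinate projection on $W$. It follows that $H_{G'}+I_W$ is invertible and
\[(H_{G'}+I_W)^{-1}[W]=Q(I+Q)^{-1}+o(1).\]
The matrix $Q(I+Q)^{-1}$ is nonnegative and is bounded above by both $Q$ and $I$. So Proposition \ref{prop:inverse} gives, for $y\in\mathbb R^W$,
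\[y^\top Q(I+Q)^{-1}y\le\frac4\alpha\|y[W\cap\cR]\|^2+2\|y[W\cap\cC]\|^2.\]
Given its size, the intersection of $\cC$ with the first block is uniformly distributed. Recall that $|\cC|\le\eta n/10$. A hypergeometric tail bound shows that every foot has at most $\eta L^2$ toes in $\cC$, except with probability $(N+1)e^{-cL^2}+o(1)=o(1)$. Let $\Pi$ be the incidence matrix between toes and feet, so that $\Pi^\top\Pi=L^2I$. Eliminating $V\setminus X$ from $H_{G_j}(z)$ leaves on the feet the block
\[\Phi=(\lambda+L^2)I-\lambda\Pi^\top(H_{G'}+I_W)^{-1}[W]\Pi\succeq L^2\big(1-\lambda(4/\alpha+2\eta+o(1))\big)I\succeq\frac{L^2}2I.\]

Let $S_j$ consist of the center and the inner vertices of the legs, and put $H_j=H_{G_j}(z)[S_j]$. Let $\Gamma_j$ be the restriction of $H_j^{-1}$ to the $N+1$ vertices adjacent to feet. Then
\[F_j=\det(H_{G'}+I_W)\,\det\Phi\,\det(I-\lambda\Phi^{-1}\Gamma_j)\,\det H_j.\]
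The first two factors do not depend on $j$. By Lemma \ref{lem:real}, $\|\Gamma_j\|\le1$. Separating the center shows that $\Gamma_j$ is a diagonal matrix plus a matrix of rank one, and only one entry of the diagonal matrix depends on $j$. So $\Gamma_j-\Gamma_i$ has rank at most $3$. Since $\|\Phi^{-1}\|\le2/L^2$, the ratio of the third factors for $j$ and $i$ is $1+O(L^{-2})$. Finally,
\[\det H_j=\Delta_L^N\Delta_j\Big(\lambda-1+\frac N{\Delta_L}+\frac1{\Delta_j}\Big)
=\Delta_L^N\Big[(\lambda^j-1)\Big(1+\frac N{\lambda^L-1}\Big)+1\Big],\]
and $N/(\lambda^L-1)\to e^{-\zeta}$. This proves \eqref{ratio}.
\end{proof}

We need two classical facts on the complex projective plane $\mathbb{CP}^2$. The first is the rescaling lemma of Zalcman and Brody \cite{Zalcman,Brody,AlK}. \emph{If holomorphic maps $f_n:\cD\to\mathbb{CP}^2$ have no locally uniformly convergent subsequence, then along a subsequence there are $\zeta_n\to\zeta_*\in\cD$ and $\epsilon_n\to0$ such that $f_n(\zeta_n+\epsilon_n\,\cdot)$ converges locally uniformly to a nonconstant holomorphic map $\mathbb C\to\mathbb{CP}^2$.} The second extends Picard's theorem \cite{Green}. \emph{A holomorphic map $\mathbb C\to\mathbb{CP}^2$ that omits five lines in general position is constant.}

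\begin{proof}[Proof of Proposition \ref{prop:zero}]
Choose $j_0\ge2$ such that $\zeta^{(j)}=\ic\pi+\log(1-x_*^{-2j})$ lies in $\cD$ for all $j\ge j_0$. We claim that for large $n$, on the event of Lemma \ref{lem:det}, at most five of $F_{j_0},\dots,F_J$ have no zero in $z(\cD)$.

If not, there are realizations along a subsequence for which the same six indices $j$ give no zero. For these realizations,
\[f_n(\zeta)=[P_2:P_1:P_0](z(\zeta))\]
is a holomorphic map $\cD\to\mathbb{CP}^2$. To the six indices associate the lines
\[\mathsf L_j=\{[y_2:y_1:y_0]:\ y_2x_*^{2j}+y_1x_*^j+y_0=0\}.\]
They are in general position, since the numbers $x_*^j$ are distinct. As $z(\zeta)\to x_*$ uniformly on $\cD$, Hurwitz's theorem and \eqref{three} show that any limit of the $f_n$, or of their rescalings, either omits $\mathsf L_j$ or has its image in $\mathsf L_j$.

A nonconstant rescaled limit would lie in at most one of the six lines. It would omit the other five, which is impossible. So a subsequence of $f_n$ converges locally uniformly to a map $f$. Three of the $F_j$ determine $(P_2,P_1,P_0)$ through a Vandermonde system. Hence \eqref{ratio} gives $f(\zeta)=[e^\zeta+1:0:-1]$ for real $\zeta\in\cD$, and thus on all of $\cD$. This curve meets $\mathsf L_j$ at $\zeta^{(j)}$ and is not contained in $\mathsf L_j$. This contradiction proves the claim.

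Let $\mathcal A$ be the property that $\det H$ has no zero in $z(\cD)$. By the claim and Lemma \ref{lem:plant},
\[(J-j_0+1)\,\mathbb P(G\in\mathcal A)\le5+o(1).\]
Since $J$ is arbitrary, $\mathbb P(G\in\mathcal A)\to0$.
\end{proof}

The eigenvalue $z(\zeta)$ given by Proposition \ref{prop:zero} is at distance at least $c/L$ from $r$, so it is not $\xi$. By Section \ref{sec:unique}, it lies outside $\Omega_\epsilon(s)$. On $\cD$ we have
\[z(\zeta)=x+\operatorname{sign}(x)\,\frac{\zeta+o(1)}{\pi(1-\epsilon)}\,h_s(x).\]
Therefore $\IM\zeta\ge\pi(1-\epsilon)^2-o(1)$, and the shape of $\cD$ forces $|\zeta-\ic\pi|=O(\epsilon)$. The spectrum of $B$ is invariant under conjugation and $\epsilon$ is arbitrary, so Theorem \ref{thm:strip}(2) follows.

Finally, $|\xi-r|\le n^{-c_0}=o(h_s(r))$. Theorem \ref{thm:strip}, with $x_n=r$ in its second part, shows that w.h.p.
\[(1-2\delta)h_s(r)\le\gap(\xi)\le(1+2\delta)h_s(r)\]
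for every fixed small $\delta>0$. This proves Theorem \ref{thm:main}(3).\qed

\end{document}
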